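# RETAIN-FORGET LIMITS ON RANDOM DATA: A CRITICAL FORGET-SET SIZE FOR HESSIAN-BASED UNLEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unlearning a ReLU neuron from the original model, the local Hessian and the forget set is known to be hard when an adversary chooses the retained data. We ask what this information is worth on typical data: $n$ Gaussian inputs in dimension $d$, labels from a ReLU teacher with noise level $\tau\le2$, and $k$ random deletions. Letting $n\to\infty$, we bound the risks of all unlearning algorithms. Turning the weight vector incurs a retain cost that is linear in the angle and is not shown by the Hessian. This creates a critical size $k_c=\tau^2d/(2\pi^2)$. For large $d$, no algorithm improves at leading order on the retain risk of the unchanged model when $k\le(1-\tau/\pi)^2k_c$, whereas a soft-thresholded Newton step does once $k/k_c$ stays above one. The plain Newton step is asymptotically optimal for the forget risk at every $k$, so the two goals conflict on i.i.d. data. Any algorithm that gets halfway to the optimal forget risk multiplies the retain risk by $\Omega(\tau\sqrt{d/k})$, and this order is tight. For large $k$, the optimal risks are $C_\star\sqrt k/n$ and $C_\star k^{3/2}/n^2$ to leading order, with one explicit constant $C_\star$.

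## 1 INTRODUCTION

Machine unlearning aims to reproduce the model that training would have returned without a given set of samples. A standard way to avoid retraining is to take one Newton step from the original model (Guo et al., 2020; Sekhari et al., 2021). For smooth losses, this step is most accurate when few samples are deleted.

Anonymous (2027) studies the limits of such methods by treating their input as *partial information*. Many datasets share the same original model, Hessian and forget set, and an algorithm must answer identically on all of them. For a ReLU neuron, that work constructs a family of datasets on which the worst-case retain and forget risks are $\Omega(k)$. It also exhibits a two-point prior under which the two risks have different minimizers.

The construction hides a block of samples in the inactive region of the neuron. We ask what happens under the prior that sampling itself provides:

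> *If the feasible datasets are weighted by their likelihood under i.i.d. sampling, what is the best that an unlearning algorithm can do, and does the retain–forget tradeoff survive?*

One would expect the difficulty to disappear. With Gaussian inputs, the population loss is twice differentiable at the teacher, the empirical Hessian concentrates, and a deletion moves the optimum by only $O(1/n)$. We show that the difficulty persists at leading order and that the tradeoff is most severe for *small* forget sets. Appendix A discusses related works and credits the techniques we use.

### 1.1 Our Contributions

**Decomposition of the average-case risks (Section 3).** We reduce every algorithm to a choice of step in a limiting local problem. Both risks penalize the squared distance from the Newton step. The retain risk has one more step-dependent term, which we call *friction*.

**Lower bounds and a critical forget-set size (Section 4).** We show that friction is linear in the step, with explicit constants (Theorem 1). This determines the optimal retain risk up to absolute constants for all $k$ and $d$, locates the critical size, and gives both optimal risks with sharp constants for large $k$ (Theorem 2).

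**A Pareto tradeoff on i.i.d. data (Section 5).** Newton's method is forget-optimal. Obtaining even half of its improvement multiplies the retain risk by $\Omega(\tau\sqrt{d/k})$ (Theorem 3).

**Matching upper bounds (Section 6).** Newton's method attains this factor, and soft-thresholding its step attains the retain bounds (Theorem 4).

## 2 Preliminaries

Fix $d\ge2$, $k\ge1$ and $\tau>0$, and let $\sigma(t)=\max\{t,0\}$. The dataset $D$ consists of $n$ independent samples
$$x_i\sim N(0,I_d),\qquad y_i=\sigma(e_1^\top x_i)+\xi_i,\qquad \xi_i\sim N(0,\tau^2),$$
with noise independent of the inputs. The last $k$ samples form $D_f$ and the others form $D_r$. By exchangeability, this is the same as deleting a random subset.

Let $L(w;D)=\sum_i(\sigma(w^\top x_i)-y_i)^2$ and $\mathcal W=\{\|w\|\le2\}$. The original model $w^\star$ and the retrained model $w_r$ minimize $L(\cdot;D)$ and $L(\cdot;D_r)$ over $\mathcal W$. Derivatives use the convention $\sigma'(0)=0$, so the Hessian is
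$$H(w;D)=2\sum_i\mathbf 1\{w^\top x_i>0\}x_ix_i^\top .$$
We omit the argument $D$ for the full dataset.

An unlearner $\mathcal U$ is, for each $n$, a randomized measurable map from $(w^\star,H(w^\star),D_f)$ to a model $w_u\in\mathcal W$. It sees its input to infinite precision and may know the sampling distribution. Its risks are
$$\mathsf R_{\rm r}(\mathcal U)=\mathbb E\big[L(w_u;D_r)-L(w_r;D_r)\big],\qquad 
\mathsf R_{\rm f}(\mathcal U)=\mathbb E\sum_{i>n-k}\big(\sigma(w_u^\top x_i)-\sigma(w_r^\top x_i)\big)^2 .$$
We write $\mathsf R_{\rm r}$ and $\mathsf R_{\rm f}$ for their infima over $\mathcal U$. These are the risks of Anonymous (2027), with the worst feasible dataset replaced by a random one.

The unlearner $\mathcal U_0$ returns $w^\star$. Newton's method $\mathcal U_{\rm N}$ returns $w^\star+H(w^\star;D_r)^\dagger\nabla L(w^\star;D_f)$, projected onto $\mathcal W$.

Write $v_\perp=v-v_1e_1$, and set
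$$\kappa=\frac\tau\pi,\qquad \beta=\frac{\tau^2d}{\pi},\qquad \beta_0=(1-\kappa)_+\frac{\tau^2(d-1)}{\pi}.$$
The forget set enters through
$$g=-2\sum_{i>n-k}\mathbf 1\{x_{i1}>0\}\,\xi_ix_i,\qquad \Sigma=\sum_{i>n-k}\mathbf 1\{x_{i1}>0\}\,x_ix_i^\top,\qquad \|v\|_\Sigma^2=v^\top\Sigma v .$$
By the symmetry $(x_i,\xi_i)\mapsto-(x_i,\xi_i)$, replacing the indicators with independent fair bits $\iota_i$ preserves the law of $(g,\Sigma)$. This law is therefore rotation invariant, and
$$g\overset{\rm law}=2\Big(\sum\iota_i\xi_i^2\Big)^{1/2}N(0,I_d),\qquad \mathbb Egg^\top=2\tau^2kI,\qquad \mathbb E\|g\|_\Sigma^2=\tau^2kd(2d+k+3).\tag{1}$$
The limit $n\to\infty$ is always taken first, with $d,k,\tau$ fixed.

## 3 Decomposition of the Average-Case Risks

We magnify the problem by a factor $n$ around $w^\star$. Define the local landscape and the normalized information
$$\ell_n(u)=n\big[L(w^\star+u/n)-L(w^\star)\big],\qquad Z_n=\sqrt n\,\big(w^\star-e_1,\ H(w^\star)/n-I\big).$$
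An unlearner takes the step $\delta_n=n(w_u-w^\star)$ and changes the forget predictions by $p_{n,i}=n[\sigma(w_u^\top x_i)-\sigma(w^{\star\top}x_i)]$. We view these in the compact spaces $\mathbb R^d\cup\{\infty\}$ and $[-\infty,\infty]^k$. Landscapes carry the topology of locally uniform convergence.

In these units, deleting $D_f$ subtracts approximately $g^\top u$ from $\ell_n(u)$. The next lemma describes the response to such a tilt. Its proof is in Appendix B.3.

**Lemma 1 (Local limit).** *For any unlearner, every subsequence has a further subsequence along which $(Z_n,\ell_n,D_f,\delta_n,p_n)$ converges in law. Every limit $(Z,\ell,D_f,\delta,p)$ has the following properties.*

1. ***No leakage.*** *$D_f$ is independent of $(Z,\ell)$, and $(D_f,\delta,p)$ is conditionally independent of $\ell$ given $Z$.*
2. ***Tilt invariance.*** *For each $h\in\mathbb R^d$, the maximum $\Psi(h)=\max_u[h^\top u-\ell(u)]$ is almost surely attained at a unique point $U(h)$. With $\ell^h(u)=\ell(U(h)+u)-\ell(U(h))-h^\top u$, the pairs $(Z,\ell^h)$ and $(Z,\ell)$ have the same law.*
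3. ***Mean response.*** *$\mathbb E[U(h)\mid Z]=h$ and $\mathbb E[\Psi(h)\mid Z]=\frac12\|h\|^2$.*

Define the *friction* $\Phi_Z(v)=\mathbb E[\ell(v)\mid Z]-\frac12\|v\|^2$. It is the expected cost of the step $v$ beyond what the Hessian predicts.

**Proposition 1 (Risk decomposition).** *Along such a subsequence,*
$$\liminf n\,\mathsf R_{\rm r}(\mathcal U)\ \ge\ \mathbb E\Big[\tfrac12\|\delta-g\|^2+\Phi_Z(\delta)\Big],\tag{2}$$
$$\liminf n^2\,\mathsf R_{\rm f}(\mathcal U)\ \ge\ \mathbb E\big[\|\delta-g\|_\Sigma^2;\ \delta\ne\infty\big]+\mathsf A_{\rm f},\qquad \mathsf A_{\rm f}:=\mathbb E\|U(g)-g\|_\Sigma^2 .\tag{3}$$
*The integrand in (2) is $+\infty$ at $\delta=\infty$. If every moment of $\delta_n$ is bounded in $n$, both limits exist and equality holds. This applies to $\mathcal U_0$, with $\delta=0$, and to $\mathcal U_{\rm N}$, with $\delta=g$.*

The proof is in Appendix B.4.

## 4 Lower Bounds and the Critical Forget-Set Size

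We first explain where friction comes from. A sample near the activation boundary puts a kink in the loss. The kink is convex if the label is negative and concave if it is positive. At the teacher, the two kinds cancel on average. At the minimizer they do not, because convex kinks attract the minimizer and concave kinks repel it. An unlearner does not know where the kinks are, so its step climbs out of the convex ones at a first-order cost.

**Theorem 1 (Friction).** *For every limit in Lemma 1, almost surely and for all $v\in\mathbb R^d$,*
$$\beta_0\|v_\perp\|\ \le\ \Phi_Z(v)\ \le\ \beta\|v_\perp\|+\min\Big\{\beta\|v_\perp\|,\ \frac\kappa2\|v_\perp\|^2\Big\}.$$
*Moreover, $\Phi_Z(v)\ge2\beta\|v_\perp\|-C_Z$, where $\mathbb EC_Z$ is bounded in terms of $d$ and $\tau$ alone.*

The forget set pulls on the model with a force $\|g\|\approx\tau\sqrt{2kd}$. This force equals $\beta$ at
$$k_c=\frac{\tau^2d}{2\pi^2}.$$

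**Theorem 2 (Optimal risks).** *We have $n\mathsf R_{\rm r}(\mathcal U_0)\to\tau^2kd$. Let $\bar{\mathsf R}_{\rm r}$ and $\bar{\mathsf R}_{\rm f}$ be any limit points of $n\mathsf R_{\rm r}$ and $n^2\mathsf R_{\rm f}$.*

1. ***All sizes.*** *There are absolute constants $c,C>0$ such that, for $\tau\le2$,*
$$c\,\tau^2d\min\{k,\tau\sqrt{kd}\}\ \le\ \bar{\mathsf R}_{\rm r}\ \le\ C\,\tau^2d\min\{k,\tau\sqrt{kd}\}.$$
2. ***Critical size.*** *Fix $\tau<\pi$ and let $d\to\infty$ with $k/k_c\to r\in[0,\infty)$. The removable fraction $\eta=1-\bar{\mathsf R}_{\rm r}/(\tau^2kd)$ of the retain risk satisfies*
$$\frac{(1-r^{-1/2})_+^2}{1+\kappa}-o(1)\ \le\ \eta\ \le\ \big(1-(1-\kappa)r^{-1/2}\big)_+^2+o(1).$$
*In particular, $\eta\to0$ if $r\le(1-\kappa)^2$, and $\liminf\eta>0$ if $r>1$.*
3. ***Large forget sets.*** *Fix any $d$ and $\tau$. As $k\to\infty$,*
$$\bar{\mathsf R}_{\rm r}\sim C_\star k^{1/2},\qquad \bar{\mathsf R}_{\rm f}\sim C_\star k^{3/2},\qquad C_\star=\frac{2\sqrt2}{\pi}\,\tau^3d\ \mathbb E\|N(0,I_{d-1})\| .$$

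Both theorems are proved in Appendix C. The two bounds in part 2 merge as $\tau\to0$.

Part 3 says that every unlearner has root-mean-square error at least of order $k^{1/4}/n$ per forget prediction. For comparison, the Newton step for Gaussian logistic regression misses the retrained weights by only $\tilde\Theta(kd/n^2)$ (Rubinstein & Hopkins, 2026).

## 5 Pareto Tradeoff on I.I.D. Data

By (3), the forget risk favors the full step $\delta=g$. By (2) and Theorem 1, the retain risk favors $\delta_\perp=0$ whenever $\|g_\perp\|\le\beta_0$. We measure this conflict using the excess forget risk $\varepsilon_{\rm f}(\mathcal U)=\mathsf R_{\rm f}(\mathcal U)-\mathsf R_{\rm f}$, which plays the role of the forget fitting loss of Anonymous (2027).

**Theorem 3 (Tradeoff).**

1. *For all $d,k,\tau$, we have $n^2\varepsilon_{\rm f}(\mathcal U_{\rm N})\to0$ and $n^2\varepsilon_{\rm f}(\mathcal U_0)\to\tau^2kd(2d+k+3)$.*
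2. *There is an absolute constant $c>0$ such that, for $\tau\le2$ and every unlearner $\mathcal U$,*
$$\limsup_{n\to\infty}\frac{\varepsilon_{\rm f}(\mathcal U)}{\varepsilon_{\rm f}(\mathcal U_0)}\le\frac12\quad\Longrightarrow\quad\liminf_{n\to\infty}\frac{\mathsf R_{\rm r}(\mathcal U)}{\mathsf R_{\rm r}(\mathcal U_0)}\ge c\,\tau\sqrt{\frac dk}.$$

The proof is in Appendix D. For $k\ll\tau^2d$, an algorithm that meets this forgetting requirement has far more retain risk than one that ignores the request. Retraining makes both risks zero, so the conflict is caused entirely by the missing information.

## 6 Upper Bounds: Plain and Thresholded Newton Steps

A linear penalty on the step suggests soft-thresholding. The unlearner $\mathcal U_{\mu,\nu}$ keeps the component of the Newton step along $w^\star$. It shortens the orthogonal component from its length $m$ to $(m-\mu/n)_+/(1+\nu)$, and then projects the resulting model onto $\mathcal W$.

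**Theorem 4 (Upper bounds).**

1. *For $(\mu,\nu)=(2\beta,0)$ and for $(\mu,\nu)=(\beta,\kappa)$,*
$$\limsup n\,\mathsf R_{\rm r}(\mathcal U_{\mu,\nu})\le\mathbb E\Big[\frac{\|g_\perp\|^2}2-\frac{(\|g_\perp\|-\mu)_+^2}{2(1+\nu)}\Big].$$
2. *Every limit point of $n\mathsf R_{\rm r}(\mathcal U_{\rm N})$ lies between $\beta_0\mathbb E\|g_\perp\|$ and $2\beta\,\mathbb E\|g_\perp\|$.*
3. *The output $w_{\rm N}$ of Newton's method satisfies*
$$\limsup_{n\to\infty}\frac{\mathbb E|L(w_{\rm N};D_f)-L(w_r;D_f)|}{\mathbb E|L(w^\star;D_f)-L(w_r;D_f)|}\le\frac{2\tau}\pi .$$

The proof is in Appendix E. Since $\mathbb E\|g_\perp\|\le\tau\sqrt{2kd}$, part 2 shows that the order in Theorem 3 is tight. Part 3 shows that at low noise, Newton's method closes almost all of the gap in forget loss, for every $k$ and $d$.

## 7 Discussion and Conclusion

On i.i.d. data, the original model, the Hessian and the forget set identify the average effect of retraining. Moving by that average is best for forget predictions. Below the critical size, the same move raises the retained loss, and no use of this information lowers the retain risk appreciably.

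The results concern exact minimizers for one neuron, and they give no rate in $n$. The lower bounds do not cover algorithms that also store samples on the activation boundary or one-sided derivatives of the loss.

**Future directions.** (i) What is the exact critical size between $(1-\kappa)^2k_c$ and $k_c$? (ii) How large is $\mathsf A_{\rm f}$ for small $k$? We identify its optimal algorithm for all $k$, but its value only for large $k$. (iii) Does the threshold persist when $n$ is proportional to $d$, or for wider networks?

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Section 2 gives the model, and Appendices B–E contain the proofs.

## A Related Works

**Unlearning with limited information.** The information model, the two risks and the question of their tradeoff come from Anonymous (2027). Cherapanamjeri et al. (2025) and Radić et al. (2026) prove memory and impossibility bounds on constructed instances. Xie et al. (2026) study minimax estimation with a subsample of the retained data. Our lower bounds hold under a well-specified sampling model, for algorithms that know both that model and the exact Hessian.

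**Accuracy of Newton steps.** Rubinstein & Hopkins (2026) give nearly tight errors for a smooth model, and Wang et al. (2018) develop leave-one-out approximations for nonsmooth convex problems. Koh & Liang (2017) and Basu et al. (2021) observe failures of influence functions for nonsmooth losses and deep networks. These works evaluate particular approximations and do not bound all algorithms. The exponent in our $k^{1/4}/n$ error has the same origin as the Bahadur–Kiefer remainder (Bahadur, 1966; Kiefer, 1967). The jackknife for quantiles likewise needs many deletions to be consistent (Shao & Wu, 1989).

**Techniques.** Laurent & von Brecht (2018) show that minima of ReLU networks with hinge loss tend to lie on kinks. Parts 2 and 3 of Lemma 1 adapt the statistical tilt symmetry of disordered systems (Schulz et al., 1988), and the picture of a pinned minimizer comes from that literature (Balents et al., 1996). Appendix C uses the leave-one-out method, as in El Karoui et al. (2013). Appendix B.3 follows the spirit of Le Cam's limit experiments.

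## B Decomposition of the Average-Case Risks

Constants may depend on $d$, $\tau$ and the order of a moment unless they are called absolute. A sequence has *bounded moments* if each of its $L^m$ norms is bounded in $n$. An event is *negligible* if its probability is $O(n^{-m})$ for every $m$. Since $\mathcal W$ is bounded, negligible events contribute $o(1)$ to all rescaled risks.

Let $\mathcal B_n$ be the closed ball of radius $n^{-1/4}$ around $e_1$. Call a sample *deep* if $e_1^\top x>\|x\|/2$. A deep sample is active whenever $\|w-e_1\|\le1/2$.

### B.1 Estimates on the Landscape

**Lemma 2.** *There are permutation-invariant events $G_n$ with negligible complements, and variables $K_n\ge1$ with bounded moments, such that the following hold on $G_n$ for large $n$.*

*(a) $w^\star$ is almost surely unique, $\|Z_n\|\le K_n$, $\|w^\star-e_1\|\le4n^{-2/5}$, and $\sup_{w\ne0}\|H(w)/n-I\|\le n^{-2/5}$.*

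*(b) $\|\nabla\ell_n(u)-u\|\le K_n(1+\|u\|^{3/4})$ for almost every $u$ with $\|u\|\le n^{2/3}$.*

*(c) $\ell_n(u)\ge\frac15\|u\|^2-K_n$ whenever $w^\star+u/n\in\mathcal W$.*

*In addition, the oscillation of $H$ on $\mathcal B_n$ is $o_P(\sqrt n)$. All of this also holds for the first $n-1$ samples, with the same scaling.*

*Proof.* We use Theorem 2.14.1 of van der Vaart & Wellner (1996). For a fixed function $f$ and a measurable VC class $\mathcal C$ of subsets of a set $E_0$, it gives
$$\Big\|\sup_{E\in\mathcal C}\Big|\sum_i\big[(f\mathbf 1_E)(x_i,y_i)-\mathbb Ef\mathbf 1_E\big]\Big|\Big\|_{L^m}\le C\,\Big\|\Big(\sum_i(f^2\mathbf 1_{E_0})(x_i,y_i)\Big)^{1/2}\Big\|_{L^m},\tag{4}$$
where $C$ depends only on $m$ and the VC dimension. We apply it to halfspaces and their differences.

**Global bounds.** Let $N(w)=\sum_iy_ix_i\mathbf 1\{w^\top x_i>0\}$. The gradient of $L$ is almost everywhere $\Gamma(w)=H(w)w-2N(w)$, and $\mathbb EH(w)=nI$ for $w\ne0$. By (4),
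$$K^0=1+n^{-1/2}\sup_{0<\|w\|\le2}\big(\|H(w)-nI\|+\|\Gamma(w)-\mathbb E\Gamma(w)\|\big)$$
has bounded moments. Taking $E_0=\{|e_1^\top x|\le n^{-1/4}\|x\|\}$ in (4) gives the oscillation claim.

Let $G_n$ be the event that $K^0\le n^{1/10}$ and $\sum_{\rm deep}x_ix_i^\top\succeq c_0nI$. For small $c_0>0$ its complement is negligible.

The odd part of $x\mapsto\sigma(w^\top x)-\sigma(e_1^\top x)$ is $\frac12(w-e_1)^\top x$, and $L-\mathbb EL$ is $K^0\sqrt n$-Lipschitz on $\mathcal W$. Hence
$$L(w)-L(e_1)\ge\tfrac n4\|w-e_1\|^2-K^0\sqrt n\,\|w-e_1\| .$$
This gives $\|w^\star-e_1\|\le4K^0/\sqrt n$, and it gives (c) for $\|u\|\ge n^{2/3}$.

On $\mathcal B_n$, the noise of the deep samples adds a constant and a linear function with nondegenerate Gaussian slope to $L$. A continuous function on a compact set has a unique minimizer under almost every linear tilt, because its convex conjugate is differentiable almost everywhere. This proves (a).

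**Roughness near a fixed point.** For deterministic $v$ with $\|v-e_1\|\le n^{-1/3}$, let
$$M(v)=1+\sup_{\|u\|\le2n^{2/3}}\frac{\|N(v+u/n)-N(v)\|}{1+\|u\|^{3/4}} .$$
Take $1\le r\le2n^{2/3}$ and $\|u\|\le r$. Only samples in the cone $|v^\top x|\le r\|x\|/n$ contribute to the increment. Every moment of $|y|\|x\|$ restricted to this cone is $O(r/n)$. By Rosenthal's inequality, the right side of (4) is $O(\sqrt r)$.

On the cone, $|e_1^\top x|\le3n^{-1/3}\|x\|$, so the mean increment is $O(n^{-1/3}r)=O(\sqrt r)$. Summing over dyadic $r$ shows that $M(v)$ has bounded moments, uniformly in $v$.

The map $w\mapsto H(w)w$ is continuous and piecewise linear with derivative $H(w)$. So on $G_n$, for $\|u\|\le2n^{2/3}$,
$$\|\Gamma(v+u/n)-\Gamma(v)-u\|\le CM(v)(1+\|u\|^{3/4}).\tag{5}$$

**Roughness near the minimizer.** Let $v^\star$ be a point of $n^{-1}\mathbb Z^d$ nearest to $w^\star$. Since $w^\star$ is an interior minimizer, $0$ lies in the closed convex hull of the gradients in any neighborhood of it. Thus (5) gives $\|\Gamma(v^\star)\|\le CM(v^\star)$.

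Fix $v$, and condition on all inputs and all non-deep labels. This fixes $M(v)$, while $\Gamma(v)$ is Gaussian with covariance $4\tau^2\sum_{\rm deep}x_ix_i^\top$. When this sum is at least $c_0nI$, the conditional probability of $\|\Gamma(v)\|\le CM(v)$ is at most $CM(v)^dn^{-d/2}$.

If $K^0\le R$, there are at most $CR^dn^{d/2}$ candidates for $v^\star$. Therefore
$$\mathbb P(G_n,\ M(v^\star)>R)\le\mathbb P(K^0>R)+CR^d\sup_v\mathbb E[M(v)^d;M(v)>R].$$
The right side decays faster than every power of $R$, uniformly in $n$.

Now (5) gives (b). Integrating (b) and applying Young's inequality gives the rest of (c). It suffices to take $K_n=C(K^0+M(v^\star)^8)$ on $G_n$ and $K_n=1$ elsewhere. The argument is unchanged for $n-1$ samples. □

### B.2 Insensitivity to Bounded Shifts

The *summary* $S(D)$ has two parts. The first is the unordered list of samples whose hyperplanes $x_i^\perp$ meet $\mathcal B_n$. The second is the pair $(\sum x_ix_i^\top,\sum y_ix_i)$, summed over the samples active throughout $\mathcal B_n$.

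The summary determines $H$ on $\mathcal B_n$, and it determines $L$ there up to a constant. On $G_n$ it therefore determines $Z_n$ and the restriction of $\ell_n$ to $\|u\|\le n^{2/3}$.

**Lemma 3.** *The total variation distance tends to zero (a) between $(D_f,S(D))$ and $(D_f,S(D_r))$, and (b) between $S(D)$ and the summary obtained by adding a fixed vector to $\sum y_ix_i$.*

*Proof.* Prokhorov's theorem states that normalized sums of i.i.d. square-integrable vectors converge to a Gaussian in total variation if some partial sum has a density (see Bally & Caramellino, 2016).

It applies to $(xx^\top,yx)$ conditioned on being deep. Indeed, the sum of $d$ such matrices is absolutely continuous with respect to a Wishart law, and given the inputs, the sum of the vectors is a nondegenerate Gaussian. Hence a fixed translation changes the law of a sum of $m$ copies by $o(1)$ in total variation as $m\to\infty$.

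Condition on $D_f$, on which retained samples are deep, and on the other retained samples. The number of deep samples tends to infinity in probability. With probability tending to one, no forget hyperplane meets $\mathcal B_n$. In both (a) and (b), the two summaries then differ by a translation of the deep sum that does not depend on $n$. □

### B.3 Proof of Lemma 1

Tightness follows from Lemma 2 and the Arzelà–Ascoli theorem. Passing to a further subsequence, we may assume that $K_n$ converges jointly with the rest, to $K$. Then
$$\big|\ell(u)-\tfrac12\|u\|^2\big|\le K(\|u\|+\|u\|^{7/4}),\qquad \ell(u)\ge\tfrac15\|u\|^2-K.\tag{6}$$
The moments of $K$ have bounds independent of $k$ and of the subsequence.

**No leakage.** Lemma 3(a) shows that $D_f$ is independent of $(Z,\ell)$. For the second claim, we must rule out that the fine digits of $Z_n$ reveal $\ell_n$. Let $f:C(\mathbb R^d)\to[0,1]$ be continuous and depend only on the restriction to a fixed ball. We show that the measures $\mu_n(dz)=\mathbb E[f(\ell_n);Z_n\in dz]$ converge in total variation.

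Replace every sample by $(Ax_i,\gamma y_i)$, where $A=I+\Delta/\sqrt n$ and $\gamma=1+\gamma'/\sqrt n$. The linear map
$$(\Delta,\gamma')\mapsto\zeta=(\gamma'e_1-\Delta^\top e_1,\ \Delta+\Delta^\top)$$
is onto the space of pairs of a vector and a symmetric matrix. Fix a linear right inverse, so that $\zeta$ indexes the transformation.

The transformed data have input covariance $AA^\top$, teacher $\gamma A^{-\top}e_1$ and noise level $\gamma\tau$. For $\|\zeta\|\le1$, the Kullback–Leibler divergence per sample is $O(\|\zeta\|^2/n)$. By Pinsker's inequality, the law of the dataset changes by at most $C\|\zeta\|$ in total variation.

When both datasets lie in $G_n$, uniqueness of the minimizer shows that
$$w^\star\mapsto\gamma A^{-\top}w^\star,\qquad H(w^\star)\mapsto AH(w^\star)A^\top,\qquad \ell_n(u)\mapsto\gamma^2\ell_n(A^\top u/\gamma).$$
Thus $f(\ell_n)$ changes by $o_P(1)$. The new value of $Z_n$ is a deterministic function of $(\zeta,Z_n)$, and this function converges to $(\zeta,z)\mapsto z+\zeta$ in $C^1$ on compact sets.

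Draw $\zeta$ independently from a smooth density $q_\epsilon$ supported in $\|\zeta\|\le\epsilon$. A change of variables in $\zeta$ gives
$$\limsup_n\|\mu_n-\mu_n*q_\epsilon\|_{\rm TV}\le C\epsilon .$$
Since $\mu_n$ converges weakly, $\mu_n*q_\epsilon$ converges in total variation by Scheffé's lemma. So $\mu_n$ is Cauchy in total variation, as claimed. Taking $f=1$, the law of $Z_n$ also converges in total variation.

Put $\bar f(z)=\mathbb E[f(\ell)\mid Z=z]$. We have shown that $\mathbb E[\chi_n(Z_n)(f(\ell_n)-\bar f(Z_n))]\to0$ for all uniformly bounded measurable $\chi_n$. The pair $(\delta_n,p_n)$ is a function of $Z_n$, $D_f$ and an independent seed. By Lemma 3(a), we may replace $D_f$ by an independent copy and integrate it out. Hence, for bounded continuous $\chi$,
$$\mathbb E\big[\chi(Z_n,D_f,\delta_n,p_n)\,(f(\ell_n)-\bar f(Z_n))\big]\to0 .$$
Approximate $\bar f$ in $L^1(\mathrm{law}(Z))$ by bounded continuous functions, and use the total variation convergence of $Z_n$. The corresponding expectation for the limit is then zero, which is the required conditional independence.

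**Tilt invariance.** Call $h$ *good* if $U(h)$ is almost surely unique. Since $\Psi$ is finite and convex, Fubini's theorem shows that almost every $h$ is good.

Adding $h/2$ to $\sum y_ix_i$ subtracts $h^\top u$ from the local landscape. For good $h$, Lemma 2(c) shows that the new minimizer converges to $U(h)$ in local coordinates. The new landscape therefore converges to $\ell^h$. By the oscillation bound, $Z_n$ changes by $o_P(1)$. Lemma 3(b) now gives $(Z,\ell^h)\overset{\rm law}=(Z,\ell)$.

For arbitrary $h$, choose $h'$ such that $h'$ and $h+h'$ are good. Then $\ell^{h'}$ tilted by $h$ almost surely has a unique minimizer. Since $\ell^{h'}$ has the law of $\ell$, the vector $h$ is good too.

**Mean response.** Given $Z$, each increment $U((j+1)h)-U(jh)$ has the law of $U(h)$, and $U(0)=0$. Thus $\mathbb E[U(mh)\mid Z]=m\,\mathbb E[U(h)\mid Z]$ for every positive integer $m$.

By (6), $\|U(h)\|\le5\|h\|+\sqrt{5K}$. Comparing the tilted objective at $U(h)$ and at $h$, again using (6), gives $\mathbb E\|U(h)-h\|^2\le C(1+\|h\|^{7/4})$. Apply this at $mh$ and let $m\to\infty$ to get $\mathbb E[U(h)\mid Z]=h$. The last claim follows from $\Psi(h)=\int_0^1h^\top U(\vartheta h)\,d\vartheta$. □

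### B.4 Proof of Proposition 1

The function $u\mapsto n[L(w^\star+u/n;D_f)-L(w^\star;D_f)]$ converges to $g^\top u$, locally uniformly in probability. On the admissible set, its Lipschitz constant is at most $C_f=\sum_{i>n-k}2\|x_i\|(2\|x_i\|+|y_i|)$.

By Lemma 2(c), $n(w_r-w^\star)$ therefore has bounded moments and converges jointly with the other variables to $U(g)$. This point is almost surely unique because $g$ is independent of $\ell$. The rescaled retain and forget losses converge in law to
$$\ell(\delta)-g^\top\delta+\Psi(g)\qquad\text{and}\qquad\sum_{i>n-k}\big(p_i-\mathbf 1\{x_{i1}>0\}x_i^\top U(g)\big)^2 .$$
When $\delta=\infty$, the first limit is $+\infty$ by Lemma 2(c). When $\delta$ is finite, $p_i=\mathbf 1\{x_{i1}>0\}x_i^\top\delta$.

Apply Fatou's lemma and condition on $(Z,D_f,\delta,p)$. By Lemma 1, the conditional means of $\ell(\delta)$, $\Psi(g)$ and $U(g)$ are $\frac12\|\delta\|^2+\Phi_Z(\delta)$, $\frac12\|g\|^2$ and $g$. This gives (2), and the bias–variance identity gives (3).

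Suppose that $\delta_n$ has bounded moments. Outside a negligible event, both rescaled losses are bounded by polynomials in $K_n$, $\|\delta_n\|$ and the norms of the forget samples. They are uniformly integrable, so equality holds.

For Newton's method, $H(w^\star;D_r)/n\to I$ in probability, and this matrix exceeds $I/2$ outside a negligible event. So $\delta_n\to g$ with bounded moments. □

## C Lower Bounds: Proofs of Theorems 1 and 2

We work along a subsequence on which $(Z_n,\ell_n)$ converges in law, and pass to further subsequences when needed. Let $\rho=1/\sqrt{2\pi}$.

### C.1 Inserting One Sample

Put $t_j=n\,x_j^\top w^\star$ and $\lambda_j=2y_j$. At an interior minimizer $w^\star\ne0$, stationarity gives numbers $\theta_j\in[0,1]$ such that
$$H(w^\star)w^\star=\sum_j\lambda_j\theta_jx_j,\qquad \theta_j=\mathbf 1\{t_j>0\}\ \text{ if }t_j\ne0.\tag{7}$$
Almost surely any $d$ inputs are linearly independent. So the inputs with $t_j=0$ are independent, and the $\theta_j$ are unique. At any other minimizer, set $\theta_j=\mathbf 1\{t_j>0\}$.

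Let $\omega_s(\theta)=1-\theta$ for $s>0$ and $\omega_s(\theta)=\theta$ for $s\le0$. For pairs $(t,\theta)$ as in (7), define
$$B(t,\theta;s)=\sigma(t+s)-\theta\cdot(t+s)=\omega_s(\theta)\,(|s|-|t|)_+ .$$
Expanding the squared loss and using (7) and Lemma 2(a) gives, on $G_n$ and for bounded $v$,
$$\ell_n(v)=\tfrac12\|v\|^2\big(1+O(n^{-2/5})\big)-\sum_j\lambda_jB(t_j,\theta_j;x_j^\top v).\tag{8}$$

To average the sum, we insert the last sample into the others. Hats denote objects computed from the first $n-1$ samples, whose minimizer is $\hat w$. By Lemma 3(a) with $k=1$, the pair $(\hat Z_n,\hat\ell_n)$ has the same limit law as $(Z_n,\ell_n)$. Using Skorokhod's representation, assume that almost surely $(\hat Z_n,\hat\ell_n,\hat K_n,\mathbf 1_{\hat G_n})\to(Z,\ell,K,1)$ and the oscillation of $\hat H$ on $\mathcal B_n$ is $o(\sqrt n)$.

Let $z$ be a standard Gaussian vector in $e_1^\perp$ and let $\lambda\sim N(0,4\tau^2)$, independent of each other and of these samples. Let $O_n$ be the smallest rotation taking $e_1$ to $\hat w/\|\hat w\|$. Insert the sample with label $\lambda/2$ and input
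$$x_n(b)=\frac{b\,\hat w}{n\|\hat w\|^2}+O_nz,\qquad b\in\mathbb R.$$
Write the new minimizer as $\hat w+u_n(b)/n$. The inserted sample then has $t_n(b)=b+x_n(b)^\top u_n(b)$ and a multiplier $\theta_n(b)$.

**Lemma 4.** *Let $\varphi(t,\theta,x,\lambda)$ be measurable, bounded by a polynomial in $\|x\|$ and $|\lambda|$, and zero for $|t|>C\|x\|$. Then*
$$\mathcal I_n(\varphi)=\mathbf 1_{\hat G_n}\int_{-n}^n\varphi\big(t_n(b),\theta_n(b),x_n(b),\lambda\big)\,db$$
*has bounded moments. For every bounded continuous $\chi$,*
$$\mathbb E\Big[\chi(Z_n)\mathbf 1_{G_n}\sum_j\varphi(t_j,\theta_j,x_j,\lambda_j)\Big]=\rho\,\mathbb E[\chi(Z)\mathcal I_n(\varphi)]+o(1).$$

*Proof.* By exchangeability, the left side is $n$ times the contribution of the last sample. We may replace $G_n$ by $\hat G_n$, since both complements are negligible. Given the other samples, the last input has the law of $x_n(b)$ with $b\sim N(0,n^2\|\hat w\|^2)$.

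On $\hat G_n$, the displacement $u$ caused by inserting $(x,y)$ satisfies
$$\tfrac15\|u\|^2-\hat K_n\le\hat\ell_n(u)\le2\|x\|(2\|x\|+|y|)\|u\| .$$
So $\varphi\ne0$ forces $|b|$ to be at most a polynomial in $\hat K_n$, $\|x\|$ and $|y|$. In particular, the event that $\varphi\ne0$ and $|b|>n$ is negligible.

For $|b|\le n$, we have $\|x\|\le\|z\|+2$, and the true label satisfies $|y|\le\|z\|+2+|\xi|$. The density of $b$ is at most $1/n$. Integrating over $b$ proves the moment claim. It also shows that the region $\hat K_n+\|z\|+|\lambda|>R$ contributes arbitrarily little to either side when $R$ is large, uniformly in $n$.

On the remaining region, $b$ and $u$ are bounded. Uniformly there, $n$ times the density of $b$ tends to $\rho$, and $Z_n-\hat Z_n\to0$. Also $e_1^\top x_n(b)\to0$, so the density of the true label tends to that of $N(0,\tau^2)$. Bounded convergence completes the proof. □

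### C.2 The Effect of One Kink

Fix $v$ with $v_\perp\neq0$, and put
$$s=z^\top v,\qquad T=|z^\top U(\lambda z)|,\qquad \alpha=\Psi(\lambda z)/|\lambda|.$$
Since $\ell\ge0=\ell(0)$, we have $0\le\Psi(h)\le h^\top U(h)$, and hence $0\le\alpha\le T$. Let $a=\alpha$ if $s>0$ and $a=T-\alpha$ otherwise. Lemma 1 gives
$$\mathbb E[T\mid Z,z,\lambda]=|\lambda|\|z\|^2,\qquad \mathbb E[a\mid Z,z,\lambda]=\tfrac12|\lambda|\|z\|^2.\tag{9}$$
Define $J_n$ by
$$\mathcal I_n\big(-\lambda B(t,\theta;x^\top v)\big)=-\tfrac12\lambda s^2+|\lambda|J_n .$$

**Lemma 5.** *Almost surely, every limit point $J$ of $J_n$ satisfies the following.*

*(a) $(a|s|-T^2)_+\le J\le a|s|$.*

*(b) If $\lambda>0$, then $J\le s^2/2$.*

*(c) If $\lambda<0$, then $|\lambda|J\ge|s|\int_0^1\omega_s(\vartheta)\psi''(\vartheta)\,d\vartheta$. Here $\psi(\vartheta)=\Psi(\vartheta\lambda z)$, and $\psi''$ is its almost-everywhere second derivative.*

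*In addition, for each $\epsilon>0$,*
$$\limsup_n\mathcal I_n\big(\mathbf 1\{|t|\le\epsilon\|x\|\}\big)\le2\epsilon\|z\|+T\,\mathbf 1\{\lambda<0\}.\tag{10}$$

*Proof.* The point $u_n(b)$ minimizes $\hat\ell_n(u)-\lambda\sigma(t)+\sigma(t)^2/n$, where $t=b+x_n(b)^\top u$. Call the minimum $\Lambda_n(b)$. By Lemma 2(c), $\Lambda_n$ converges locally uniformly to
$$\Lambda(b)=\min_u\big[\ell(u)-\lambda\sigma(b+z^\top u)\big],$$
and every limit point of $u_n(b)$ attains this minimum. As in Lemma 4, the integrands vanish outside a bounded interval of $b$, so bounded convergence applies.

**Case 1: $\lambda>0$.** Here $\Lambda(b)=\min\{0,-\lambda(b+\alpha)\}$. For $b<-\alpha$, the minimizer is $0$ and $t=b$. For $b>-\alpha$, it is $U(\lambda z)$ and $t=b+T$.

Thus $t$ runs at unit speed over $\mathbb R\setminus[-\alpha,T-\alpha]$. The integral of $B$ tends to $\frac12(|s|-a)_+^2$, so
$$J=\tfrac12s^2-\tfrac12(|s|-a)_+^2 .$$
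This proves (a), (b) and (10) in this case.

**Case 2: $\lambda<0$.** Now $z^\top U(\lambda z)=-T$. With $t=b+z^\top u$, the limit objective can be written in two ways:
$$\ell(u)+|\lambda|\sigma(t)=\big[\ell(u)-\lambda z^\top u\big]+|\lambda|b+|\lambda|\sigma(-t).$$
The first form shows that every minimizer has $z^\top u\le0$, and that $u=0$ if $b<0$. The second shows that $z^\top u\ge-T$, and that $u=U(\lambda z)$ if $b>T$.

For $b\notin[0,T]$, the variable $t$ therefore runs at unit speed over $\mathbb R\setminus\{0\}$, which contributes $s^2/2$ to the integral of $B$. This proves (10), and it gives
$$J_n=\int_0^T\omega_s(\theta_n(b))\,(|s|-|t_n(b)|)_+\,db+o(1),\qquad \limsup_n|t_n(b)|\le T\ \text{ on }[0,T].\tag{11}$$

We next show that $\Lambda_n'(b)=|\lambda|\theta_n(b)+O(1/n)$ almost everywhere on bounded intervals. The function $\Lambda_n$ is locally Lipschitz. Consider a point where it is differentiable, and note that $\partial_bt=1+O(1/n)$.

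If $t_n(b)\ne0$, differentiate the objective with $u$ held fixed. If $t_n(b)=0$, linear independence provides a vector $\dot u$ that is orthogonal to the other inputs with $t_j=0$ and satisfies $x_n(b)^\top\dot u=-\partial_bt$. Along the path $(b+r,u_n(b)+r\dot u)$ we have $t=O(r^2)$. By (7), the objective has derivative $\lambda\theta_nx_n(b)^\top\dot u=|\lambda|\theta_n\partial_bt$ at $r=0$. In both cases the objective touches $\Lambda_n$ from above, which proves the claim.

It follows that $\theta_n$ converges weakly on $[0,T]$ to $\theta=\Lambda'/|\lambda|$. Since $\Lambda(0)=0$ and $\Lambda(T)=|\lambda|(T-\alpha)$, we get $\int_0^T\omega_s(\theta)\,db=a$. With (11), this proves (a).

For (c), take $\vartheta\in(0,1)$ at which $\psi$ is differentiable, and let $u_\vartheta$ attain $\Psi(\vartheta\lambda z)$. Set $b_\vartheta=\psi'(\vartheta)/|\lambda|=-z^\top u_\vartheta\in[0,T]$. For all $b$ and $u$,
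$$\ell(u)+|\lambda|\sigma(t)\ \ge\ \ell(u)+|\lambda|\vartheta t\ \ge\ |\lambda|\vartheta b-\psi(\vartheta).$$
Equality holds at $(b_\vartheta,u_\vartheta)$, and the first inequality is strict unless $t=0$. Hence $t_n(b_\vartheta)\to0$. Also $\theta(b_\vartheta)=\vartheta$ whenever $\Lambda$ is differentiable at $b_\vartheta$, because the affine function on the right supports $\Lambda$ there.

Restrict the integral in (11) to the points $b_\vartheta$ with $0<\psi''(\vartheta)<\infty$ and let $n\to\infty$. The change of variables formula for the monotone map $\vartheta\mapsto b_\vartheta$ gives (c). □

To use (c), we must show that the minimizer does not respond to a tilt only by jumping.

**Lemma 6.** *For each $\epsilon>0$ there is a $Z$-measurable matrix $Q$ with $0\preceq Q\preceq I$ and $\operatorname{tr}(I-Q)\le\kappa(d-1)+C\epsilon$ that has the following property. For each $h$, the function $\psi(\vartheta)=\Psi(\vartheta h)$ satisfies, for almost every $\vartheta$,*
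$$\mathbb E\big[\min\{\psi''(\vartheta),\|h\|^2\}\mid Z\big]\ge h^\top Qh .$$

*Proof.* Let $\Pi_n$ be the projection onto the orthogonal complement of the inputs with $|t_j|\le\epsilon\|x_j\|$. Pass to a subsequence on which it converges jointly with $(Z_n,\ell_n)$, to $\Pi$, and set $Q=\mathbb E[\Pi\mid Z]$.

The trace of $I-\Pi_n$ is at most the number of these inputs. Apply Lemma 4 with arbitrary $\chi\ge0$, and then (10) and (9). This gives
$$\operatorname{tr}(I-Q)\le C\epsilon+\rho\,\mathbb E[|\lambda|;\lambda<0]\,\mathbb E\|z\|^2=C\epsilon+\kappa(d-1).$$

If $u$ lies in the range of $\Pi_n$ and $\|u\|\le\epsilon$, every term of the sum in (8) vanishes. So $\ell(u)=\frac12\|u\|^2$ for all $u$ in the range of $\Pi$ with $\|u\|\le\epsilon$. Testing $u=r\Pi h$ gives
$$q(\ell):=\min\Big\{\|h\|^2,\ \liminf_{r\downarrow0}\frac{2\Psi(rh)}{r^2}\Big\}\ge h^\top\Pi h .$$
The conjugate of $\ell^{\vartheta h}$ at $rh$ equals $\psi(\vartheta+r)-\psi(\vartheta)-r\psi'(\vartheta)$. Thus $\min\{\psi''(\vartheta),\|h\|^2\}=q(\ell^{\vartheta h})$ for almost every $\vartheta$. Tilt invariance completes the proof. □

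### C.3 Proof of Theorem 1

By continuity, it suffices to treat a fixed $v$ with $v_\perp\ne0$. The term $\lambda s^2/2$ has mean zero and is independent of $Z$. So (8) and Lemma 4 give, for bounded continuous $\chi\ge0$,
$$\mathbb E[\chi(Z)\Phi_Z(v)]=\lim_n\rho\,\mathbb E\big[\chi(Z)|\lambda|J_n\big].$$
The variables $|\lambda|J_n$ are uniformly integrable, so Fatou's lemma applies in both directions. Each bound in Lemma 5 thus yields a bound on $\Phi_Z(v)$.

Put $e=v_\perp/\|v_\perp\|$, and let $\operatorname{tr}_\perp$ denote the trace on $e_1^\perp$. The first and third absolute moments of $N(0,1)$ are $\sqrt{2/\pi}$ and $2\sqrt{2/\pi}$. For a fixed symmetric $Q$ and either sign, they give
$$\rho\,\mathbb E\big[\tfrac12\lambda^2|s|\,z^\top Qz;\ \pm\lambda>0\big]=\frac{\tau^2}\pi\big(\operatorname{tr}_\perp Q+e^\top Qe\big)\|v_\perp\| .\tag{12}$$
For $Q=I$, the right side is $\beta\|v_\perp\|$.

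**Upper bound.** By Lemma 5(a), (9) and (12), each sign of $\lambda$ contributes at most $\beta\|v_\perp\|$. By Lemma 5(b), the positive sign also contributes at most $\frac12\rho\,\mathbb E[\lambda_+]\,\mathbb Es^2=\frac\kappa2\|v_\perp\|^2$.

**Lower bounds.** Lemma 5(a) gives $\Phi_Z(v)\ge2\beta\|v_\perp\|-C_Z$ with $C_Z=\rho\,\mathbb E[|\lambda|T^2\mid Z]$. The bound $\|U(h)\|\le5\|h\|+\sqrt{5K}$ controls $\mathbb EC_Z$.

Finally, use $J\ge0$ for $\lambda>0$. For $\lambda<0$, use Lemma 5(c) and Lemma 6 with $h=\lambda z$. Since $\int_0^1\omega_s=\frac12$, identity (12) gives
$$\Phi_Z(v)\ge\frac{\tau^2}\pi\operatorname{tr}_\perp Q\,\|v_\perp\|\ge\frac{\tau^2}\pi\big((1-\kappa)(d-1)-C\epsilon\big)_+\|v_\perp\| .$$
Let $\epsilon\to0$. □

### C.4 Proof of Theorem 2

Proposition 1 and (1) give $n\mathsf R_{\rm r}(\mathcal U_0)\to\frac12\mathbb E\|g\|^2=\tau^2kd$. Define
$$\mathsf h_\mu(x)=\min_{m\ge0}\big[\tfrac12(x-m)^2+\mu m\big]=\tfrac12x^2-\tfrac12(x-\mu)_+^2 .$$
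Apply (2) and Theorem 1 to unlearners within $o(1/n)$ of the optimum. For the upper bound, use Theorem 4(1), whose proof does not depend on this section. We obtain
$$\max\big\{\mathbb E\mathsf h_{\beta_0}(\|g_\perp\|),\ \mathbb E\mathsf h_{2\beta}(\|g_\perp\|)-C\big\}\le\bar{\mathsf R}_{\rm r}\le\mathbb E\mathsf h_{2\beta}(\|g_\perp\|),\tag{13}$$
where $C$ does not depend on $k$. Let $Y=\|g_\perp\|/(\tau\sqrt{2kd})$. By (1), $\mathbb EY^2=1-1/d$, and $\mathbb EY^4$ is at most an absolute constant.

**Part 1.** We have $\frac12\min\{x^2,\mu x\}\le\mathsf h_\mu(x)\le\min\{x^2,\mu x\}$. By the Paley–Zygmund inequality, $Y\ge1/2$ with probability at least an absolute constant. For $\tau\le2$ we also have $\beta_0\ge\beta/6$. Substituting into (13) proves the claim.

**Part 2.** Note that $\beta/(\tau\sqrt{2kd})=\sqrt{k_c/k}$. Theorem 4(1) with $(\mu,\nu)=(\beta,\kappa)$ and the first lower bound in (13) give
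$$\frac{\mathbb E\big(Y-\sqrt{k_c/k}\big)_+^2}{1+\kappa}\ \le\ \eta-\frac1d\ \le\ \mathbb E\Big(Y-(1-\kappa)\big(1-\tfrac1d\big)\sqrt{k_c/k}\Big)_+^2 .$$
If $r=0$, both sides tend to zero by the fourth-moment bound. If $r>0$, then $k\to\infty$, and (1) gives $Y\to1$ in $L^2$.

**Part 3.** By (13) and (1), $\bar{\mathsf R}_{\rm r}=2\beta\,\mathbb E\|g_\perp\|+O(1)\sim C_\star\sqrt k$.

By Proposition 1, $\bar{\mathsf R}_{\rm f}=\mathsf A_{\rm f}$ for some limit landscape. Put $V(h)=\mathbb E\|U(h)-h\|^2$. Lemma 1 and Theorem 1 give
$$\mathbb E\,\ell^h(h-U(h))=\mathbb E\big[\ell(h)-\|h\|^2+\Psi(h)\big]=\mathbb E\Phi_Z(h)=2\beta\|h_\perp\|+O(1).$$
For $\epsilon>0$, the law of $\sup_u\big(|\ell^h(u)-\frac12\|u\|^2|-\epsilon\|u\|^2\big)$ does not depend on $h$, and its mean is finite by (6). Hence, uniformly in $h$ and in the subsequence,
$$\big|\tfrac12V(h)-2\beta\|h_\perp\|\big|\le\epsilon V(h)+C_\epsilon .$$
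It follows that $V(h)\le C(1+\|h\|)$ and $\mathbb EV(g)\sim4\beta\,\mathbb E\|g_\perp\|$. Since $(g,\Sigma)$ is independent of $\ell$,
$$\big|\mathsf A_{\rm f}-\tfrac k2\mathbb EV(g)\big|\le\mathbb E\big[\|\Sigma-\tfrac k2I\|\,V(g)\big]=O(k).$$
Therefore $\mathsf A_{\rm f}\sim2\beta k\,\mathbb E\|g_\perp\|\sim C_\star k^{3/2}$. □

## D Pareto Tradeoff: Proof of Theorem 3

Along any convergent subsequence, (3) bounds every unlearner below by $\mathsf A_{\rm f}$. Newton's method attains this value, and $\mathcal U_0$ attains $\mathsf A_{\rm f}+\mathbb E\|g\|_\Sigma^2$. With (1), this proves part 1.

In part 2, all constants are absolute. Take a convergent subsequence that attains the lower limit of the retain risk. By (2) we may assume that $\delta$ is finite. The hypothesis and (3) give $\mathbb E\|\delta-g\|_\Sigma^2\le\frac12\mathbb E\|g\|_\Sigma^2$.

Put $m=\tau\sqrt{kd}$ and $W=m^2(k+d)$, so that $W\le\mathbb E\|g\|_\Sigma^2$. By (1) and the standard bound on the operator norm of a Gaussian matrix, the $L^8$ norms of $\|g\|$ and $\|\Sigma\|$ are at most $Cm$ and $C(k+d)$.

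Let $E=\{\|\Sigma g\|\le C_1m(k+d)\}$. For $C_1$ large, the Markov and Cauchy–Schwarz inequalities give $\mathbb E[\|g\|_\Sigma^2;E^c]\le W/4$. The difference $\|g\|_\Sigma^2-\|\delta-g\|_\Sigma^2$ is at most both $\|g\|_\Sigma^2$ and $2\delta^\top\Sigma g$, so
$$W/2\le W/4+2\,\mathbb E\big[|\delta^\top\Sigma g|;E\big].$$
By rotation invariance, $\|e_1^\top\Sigma g\|_{L^2}\le Cm(k+d)/\sqrt d$. Splitting $\delta=\delta_\perp+\delta_1e_1$ therefore gives
$$\mathbb E\|\delta_\perp\|+\|\delta_1\|_{L^2}/\sqrt d\ \ge\ 2c_1m$$
for some $c_1>0$.

**Case 1: $\mathbb E\|\delta_\perp\|\ge c_1m$.** By (2) and Theorem 1, the limiting retain risk is at least $c_1\beta_0m$. Since $\beta_0\ge\beta/6$, this is at least $c\,\tau\sqrt{d/k}\cdot\tau^2kd$.

**Case 2: $\|\delta_1\|_{L^2}\ge c_1\tau d\sqrt k$.** We have $\|g_1\|_{L^2}=\tau\sqrt{2k}$ and $\Phi_Z\ge0$. If $d\ge d_0:=3/c_1$, then (2) bounds the limiting retain risk below by $c_1^2\tau^2kd^2/8$. This suffices because $\tau\sqrt{d/k}\le2d$. If $d<d_0$, then $\tau\sqrt{d/k}$ is at most an absolute constant, and the claim follows from Theorem 2(1). □

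## E Upper Bounds: Proof of Theorem 4

**Thresholded Newton step.** The step of $\mathcal U_{\mu,\nu}$ has bounded moments. Since $w^\star\to e_1$ in probability, its limit has $\delta_1=g_1$, and $\delta_\perp$ points along $g_\perp$ with length $m=(\|g_\perp\|-\mu)_+/(1+\nu)$.

For both parameter choices, Theorem 1 gives $\Phi_Z(\delta)\le\mu m+\frac\nu2m^2$. Equality holds in (2), and
$$\tfrac12(\|g_\perp\|-m)^2+\mu m+\tfrac\nu2m^2=\frac{\|g_\perp\|^2}2-\frac{(\|g_\perp\|-\mu)_+^2}{2(1+\nu)} .$$
This proves part 1.

**Newton's method.** Here $\delta=g$, so the limiting retain risk is $\mathbb E\Phi_Z(g)$. Theorem 1 gives part 2.

For part 3, multiply the numerator and denominator by $n$. By Appendix B.4, they converge along a subsequence to $\mathbb E|X|$ and $\mathbb E\,g^\top U(g)=\mathbb E\|g\|^2$, where $X=\|g\|^2-g^\top U(g)$ has mean zero.

With $\psi(\vartheta)=\Psi(\vartheta g)$, convexity gives
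$$g^\top U(g)=\psi'(1)-\psi'(0)\ge\int_0^1\min\{\psi''(\vartheta),\|g\|^2\}\,d\vartheta .$$
Since $g$ is independent of $(Z,\ell)$, Lemma 6 and (1) yield, for small $\epsilon$,
$$\mathbb EX_+\le\mathbb E\,g^\top(I-Q)g\le2\tau^2k\big(\kappa(d-1)+C\epsilon\big)\le\kappa\,\mathbb E\|g\|^2 .$$
Hence $\mathbb E|X|=2\,\mathbb EX_+\le2\kappa\,\mathbb E\|g\|^2$. □
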